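\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{pf}{\par\noindent\textbf{Proof.}}{\quad$\Box$\par\medskip}
\title{Optimal holes with cusps and global convergence of a fixed
domain method in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of compliance plus area in plane isotropic
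elasticity, without volume loads, and its fixed domain regularization
by Murea and Tiba. With their first descent direction and an explicit
step rule, their algorithm converges to the global minimum value of the
regularized problem from every bounded initial guess. We then ask which
holes an optimal density of this problem can have. If a void Jordan
domain is surrounded by material of full density, its boundary is
analytic except at finitely many cusps, and there are at least three
cusps. Conversely, for every $k\ge3$ and every plane Poisson ratio in
$(0,1/2)$, we construct a pure traction problem with analytic data whose
unique optimal shape, among all measurable sets, has one hole with
exactly $k$ cusps. The algorithm converges in measure to this shape.

\textbf{Keywords: minimal compliance; fixed domain method;
free boundary; cusp}
\end{abstract}

\section{Minimal compliance and perforated domains}

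Let $D\subset\R^2$ be a bounded, simply connected, Lipschitz design
region. Two disjoint relatively open parts $\Gamma_D$, $\Gamma_N$ of
$\partial D$ and a traction $\h\in L^2(\Gamma_N)^2$ are given. There is
no volume load. We assume either that $meas(\Gamma_D)>0$, or that
$\Gamma_D=\emptyset$ and $\h$ does no work on rigid motions. In the
second case, displacements are determined up to a rigid motion. For
Lam\'e constants $\lambda^S,\mu^S>0$, we write
$$
\e(\vv)=\tfrac12(\nabla\vv+\nabla\vv^T),\quad
\sigma(\vv)=\lambda^S(\nabla\cdot\vv)\I+2\mu^S\e(\vv),\quad
Q(\vv)=\sigma(\vv):\e(\vv),
$$
and $W=\{\vv\in H^1(D)^2;\ \vv=0\hbox{ on }\Gamma_D\}$. The plane
Poisson ratio is $\nu=\lambda^S/(\lambda^S+2\mu^S)$.

A \emph{density} is a measurable function $\rho:D\to[0,1]$. Given
$\ell>0$, set
\begin{equation}\label{cost}
L(\rho,\vv)=2\int_{\Gamma_N}\h\cdot\vv\,ds
+\int_D\rho\,(\ell-Q(\vv))\,d\x,\qquad
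\J(\rho)=\sup_{\vv\in W}L(\rho,\vv).
\end{equation}
If $\Omega\subset D$ is a Lipschitz domain with
$\Gamma_D\cup\Gamma_N\subset\partial\Omega$, then $\J(\chi_\Omega)$ is
the compliance of $\Omega$ plus $\ell|\Omega|$. We take
$\J(\chi_\Omega)$ as the cost of any measurable set $\Omega\subset D$.
An \emph{optimal shape} minimizes this cost among sets. An
\emph{optimal density} minimizes $\J$ among all densities.

Murea and Tiba \cite{MT} describe the unknown domain by a function $g$
and replace $\chi_\Omega$ by $H^\epsilon(g)=H(g/\epsilon)$, where
$$
H(r)=\tfrac12e^{r}\ \hbox{ for }r<0,\qquad
H(r)=1-\tfrac12e^{-r}\ \hbox{ for }r\ge0 .
$$
Their cost is $J(g)=\J(H^\epsilon(g))$. They obtain descent directions,
and their computations open and close holes. They leave undecided
whether the iterations converge and whether a perforated domain found in
this way can be optimal. We prove three results on these questions.

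With the first descent direction of \cite{MT} and suitable steps,
$J(g_n)$ tends to $\min\J$ for every bounded $g_0$
(Theorem \ref{th:conv}). If an optimal density vanishes in a Jordan
domain and equals one around it, the boundary of this hole is analytic
apart from $k$ cusps, with $3\le k<\infty$ (Theorem \ref{th:cusps}). The
densities produced by the algorithm therefore never converge to a
perforated Lipschitz domain. Finally, if $\nu<1/2$, every $k\ge3$ occurs
in a pure traction problem with analytic data (Theorem \ref{th:ex}). The
domains in these examples are the unique optimal shapes. Thus,
independently of any numerical method, the free boundary of a global
minimizer in plane elasticity can be singular.

The minimization of $\J$ is the variable thickness sheet problem of
\cite{RT}. Its convexity and its saddle point formulation are classical,
see \cite{Pe}. The tendency of such optimal densities to avoid holes has
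been observed numerically, see \cite{SAA} and the discussion in
\cite{Bo}. Holes with constant boundary stress, or which leave the trace
of the stress unchanged, were constructed by complex variables in
\cite{Ch}, \cite{BR}. For optimal microstructures with smooth
inclusions we refer to \cite{GK}. The cavity with corners found in
\cite{CGMS} solves a problem in which only one cavity is allowed. We
know of no earlier proof that a hole with cusps is globally optimal.

In the scalar counterpart of the shape problem, plane minimizers have
smooth free boundaries \cite{AC}. For the vectorial Dirichlet energy,
smooth arcs of free boundary may touch \cite{SV}. Our regularity argument
is related to the theory of Schwarz functions \cite{Sa}. Recent
convergence analyses in function space, for other algorithms and for
nonconvex costs, concern descent and stationarity \cite{KKLS},
\cite{DHH}.

\section{The problem in fixed domain and the convergence of the
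algorithm}

Suppose that $\rho,\rho^+$ are densities with positive lower bounds, and
that $\y$ is the state of $\rho$, that is, the maximizer of
$L(\rho,\cdot)$. Then
$\int_{\Gamma_N}\h\cdot\vv\,ds=\int_D\rho\,\sigma(\y):\e(\vv)\,d\x$
for $\vv\in W$. Completing the square in $L(\rho^+,\vv)$ gives
\begin{equation}\label{compl}
\J(\rho)=\int_D\rho\,(Q(\y)+\ell)\,d\x,\qquad
\J(\rho^+)\le\int_D\Big(\frac{\rho^2}{\rho^+}Q(\y)+\ell\rho^+\Big)d\x .
\end{equation}
We first collect some standard consequences of convexity.

\begin{proposition}\label{pr:saddle}
Optimal densities exist. There is $\y^*\in W$ such that
$(\rho^*,\y^*)$ is a saddle point of $L$ for every optimal density
$\rho^*$. In particular, almost everywhere,
\begin{equation}\label{kkt}
Q(\y^*)\le\ell\ \hbox{ where }\rho^*<1,\qquad
Q(\y^*)\ge\ell\ \hbox{ where }\rho^*>0 .
\end{equation}
For every $\epsilon>0$, the infimum of $J$ over $C_c^\infty(D)$, and
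hence over any larger class of functions, equals $\J^*=\min\J$.
\end{proposition}

\begin{pf}
The densities form a convex, weak-$*$ compact set. The function $L$ is
affine and weak-$*$ continuous in $\rho$, and concave and continuous in
$\vv$. Hence $\J$ is convex, is lower semicontinuous and has a minimum.
By the minimax theorem, $\J^*$ is the supremum of
$$
\min_\rho L(\rho,\vv)=2\int_{\Gamma_N}\h\cdot\vv\,ds
-\int_D(Q(\vv)-\ell)_+\,d\x .
$$
By Korn's inequality this concave function has a maximizer $\y^*$. The
saddle property and (\ref{kkt}) follow. For $m\ge1$, convexity gives
\begin{equation}\label{thetam}
\J(\theta_m)\le\J^*+\frac Cm,\qquad
\theta_m=\Big(1-\frac1m\Big)\rho^*+\frac1{2m}.
\end{equation}
Since $|H^{-1}(\theta_m)|\le\log m$, there are uniformly bounded
$g_j\in C_c^\infty(D)$ with $H^\epsilon(g_j)\to\theta_m$ almost
everywhere. By (\ref{compl}), $\limsup_jJ(g_j)\le\J(\theta_m)$.
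\end{pf}

We consider the algorithm of \cite{MT} with its direction $i)$ and the
following step rule.

\medskip
\textbf{Algorithm}

\textbf{Step 1} Fix $\epsilon>0$, $g_0\in L^\infty(D)$ and
$0<\underline\lambda\le\overline\lambda$ with
$\underline\lambda<2\epsilon/\ell$. Set $n=0$.

\textbf{Step 2} Compute $\rho_n=H^\epsilon(g_n)$, its state $\y_n$ and
$w_n=\rho_n(Q(\y_n)-\ell)$.

\textbf{Step 3} Take any
$\lambda_n\in[\underline\lambda,\overline\lambda]$ with
$J(g_n+\lambda_nw_n)\le J(g_n+\underline\lambda w_n)$.

\textbf{Step 4} Set $g_{n+1}=g_n+\lambda_nw_n$, increase $n$ and return
to Step 2.

\medskip
Since $w_n\in L^1(D)$ and $w_n\ge-\ell$, each $g_n$ is integrable and
bounded below. All the states are thus well defined, and the assumption
of \cite{MT} that $w_n$ is an admissible continuous function is not
needed. Step 3 allows a constant step, as well as the best step from a
finite list whose smallest element is $\underline\lambda$.

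\begin{theorem}\label{th:conv}
The gaps $E_n=J(g_n)-\J^*$ are nonincreasing and $E_n\le Cn^{-\kappa}$
for some $C,\kappa>0$. Every weak-$*$ cluster point of $(\rho_n)$ is an
optimal density. For a constant step
$\underline\lambda=\overline\lambda\le\epsilon/(2\ell)$, we have
$$
E_n\le C\,\frac{1+\log n}{n},\qquad n\ge1 .
$$
\end{theorem}

\begin{pf}
Put $\gamma_n=g_n/\epsilon$, $t_n=\lambda_n/\epsilon$, and define
$\underline t,\overline t$ likewise. Let $\rho_n^t=H(\gamma_n+tw_n)$,
$N=H'/H^2$ and
$$
\mathcal D_n(t)=\int_Dw_n\frac{\rho_n^t-\rho_n}{\rho_n^t}\,d\x
=\int_D\rho_nw_n^2\int_0^tN(\gamma_n+rw_n)\,dr\,d\x .
$$
The difference $\rho_n^t-\rho_n$ has the sign of $w_n$, and its modulus
is at most $t|w_n|/2$. By (\ref{compl}),
$$
\J(\rho_n)-\J(\rho_n^t)\ge
\int_D\frac{\rho_n^t-\rho_n}{\rho_n^t}
\big(w_n-\ell(\rho_n^t-\rho_n)\big)d\x
\ge\Big(1-\frac{t\ell}2\Big)\mathcal D_n(t).
$$
The function $N$ is decreasing and $\log N$ is $3$-Lipschitz. As
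$w_n\ge-\ell$, a dilation of the variable $r$ gives
$\mathcal D_n(t_n)\le(\overline t/\underline t)e^{3\overline t\ell}
\mathcal D_n(\underline t)$. Step 3 now yields
\begin{equation}\label{descent}
0\le\mathcal D_n(t_n)\le K(E_n-E_{n+1}),
\end{equation}
with $K$ independent of $n$. For a constant step $t$, we may take
$K=(1-t\ell/2)^{-1}$.

We have $w_n\ge-\ell\rho_n$ and $0<(\log H)'\le1$, so
$1/\rho_{n+1}\le e^{\overline t\ell\rho_n}/\rho_n\le1/\rho_n+b$, where
$b=e^{\overline t\ell}-1$. Hence
\begin{equation}\label{lower}
1/\rho_n\le M_0+nb,\qquad M_0=\|1/\rho_0\|_\infty .
\end{equation}

Fix $m\ge1$, take $\theta=\theta_m$ from (\ref{thetam}) and define
$$
B_n=\int_D\int_{H^{-1}(\theta)}^{\gamma_n}
\Big(1-\frac{\theta}{H(r)}\Big)dr\,d\x .
$$
Then $0\le B_n<\infty$ and
$B_0\le M_0|D|(\|\gamma_0\|_\infty+\log m)$. The inner integrand
increases with $r$. Therefore
\begin{align*}
\frac{B_{n+1}-B_n}{t_n}
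&\le\int_Dw_n\Big(1-\frac\theta{\rho_n}\Big)d\x
+\int_D\frac{\theta}{\rho_n}\,w_n
\frac{\rho_{n+1}-\rho_n}{\rho_{n+1}}\,d\x\\
&\le\J(\theta)-\J(\rho_n)+K(M_0+nb)(E_n-E_{n+1}).
\end{align*}
Here the first integral equals $L(\theta,\y_n)-L(\rho_n,\y_n)$, and the
second is estimated by (\ref{descent}) and (\ref{lower}). Let
$S_m=\sum_{n<m}E_n$. We multiply by $t_n$, sum over $n<m$ and use
$\sum_{n<m}n(E_n-E_{n+1})\le S_m-mE_m$. This gives
\begin{equation}\label{Sm}
S_m\le C(1+\log m)+A(S_m-mE_m),\qquad
A=Kb\,\overline t/\underline t .
\end{equation}
Note that $mE_m\le S_m$. For a constant step with $t\ell\le1/2$, we have
$A\le\frac43(e^{1/2}-1)<1$, which proves the last assertion.

In general, we may increase $A$ so that $A\ge2$. With $\kappa=1/A$,
(\ref{Sm}) implies
$$
S_{m+1}\le\Big(1+\frac{1-\kappa}m\Big)S_m+C\frac{1+\log m}m .
$$
The product $\prod_{1\le j<m}(1+(1-\kappa)/j)$ is comparable to
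$m^{1-\kappa}$, and $\sum(1+\log m)m^{\kappa-2}<\infty$. Thus
$S_m\le Cm^{1-\kappa}$ and $E_m\le Cm^{-\kappa}$. The assertion on
cluster points follows from the lower semicontinuity of $\J$.
\end{pf}

\begin{remark}
The quantity $B_n$ is a Bregman distance, as in mirror descent
\cite{BT}. The comparison with a regularized minimizer is used in
\cite{Chi}. By (\ref{kkt}) and (\ref{lower}),
$$
E_n\ge L(\rho_n,\y^*)-L(\rho^*,\y^*)
\ge(M_0+nb)^{-1}\int_D(\ell-Q(\y^*))_+\,d\x ,
$$
so the constant step rate is sharp up to the logarithm whenever this
integral is positive. Our constants involve $M_0$, which is
exponentially large in $1/\epsilon$ if the initial domain has holes.
There is thus no conflict with the dependence on $g_0$ reported in
\cite{MT} after at most $100$ iterations.
\end{remark}

\section{The boundary of a hole}

From now on we choose the units so that $\ell=1$ and the plane Young
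modulus $4\mu^S(\lambda^S+\mu^S)/(\lambda^S+2\mu^S)$ equals $1$. Put
$p=(1+\nu)/2$ and $q=(1-\nu)/2$. We identify points and displacements
with complex numbers $z=x_1+ix_2$ and $u=u_1+iu_2$. Then
$\e=2p\,\sigma-\nu(\tr\sigma)\I$ and
\begin{equation}\label{Q}
Q=(\tr\sigma)^2-4p\det\sigma
=\frac{(\re u_z)^2}{q}+\frac{|u_{\bar z}|^2}{p}.
\end{equation}
We denote by $\|\e\|=Q^{1/2}$ the energy norm of a strain. A unit
uniaxial stress has $Q=1$, so the Cauchy--Schwarz inequality gives
$e_{22}\le\|\e\|$.

The next estimate is analogous to the differentiability of stresses in
plasticity, see \cite{BF}.

\begin{proposition}\label{pr:reg}
Let $\rho$ be an optimal density and $\y=\y^*$. Then
$\eta=(\|\e(\y)\|-1)_+$ belongs to $H^1_{loc}(D)$. If $\rho=1$ almost
everywhere in an open set $U\subset\subset D$, then
$\nabla\e(\y)\in L^2(U)$.
\end{proposition}

\begin{pf}
Let $X_t$, $|t|\le1$, be the flow of a smooth vector field with compact
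support in $D$. Set $\vv^t=(DX_t)^T\,\vv\circ X_t$. Then
$(\vv^t)^{-t}=\vv$, $\vv^t=\vv$ near $\partial D$, and
\begin{equation}\label{pull}
\e(\vv^t)=(DX_t)^T(\e(\vv)\circ X_t)DX_t
+\sum_j(v_j\circ X_t)D^2X_{t,j}.
\end{equation}
A change of variables shows that, for $\vv$ in a bounded subset of $W$,
$$
L(\rho\circ X_t,\vv^t)=L(\rho,\vv)+tL_1(\vv)+O(t^2),\qquad
L_1(\vv)=\int_D\rho\,\Pi(\x,\vv,\e(\vv))\,d\x .
$$
Here $\Pi$ is a polynomial of degree at most two in $(\vv,\e)$ with
bounded coefficients. Let $I_t=(\int_D\rho\,Q(\y^t-\y)\,d\x)^{1/2}$.
The two halves of the saddle property give
$$
I_t^2=L(\rho,\y)-L(\rho,\y^t)
\le L(\rho\circ X_{-t},\y)-L(\rho,\y^t)=-tL_1(\y^t)+O(t^2).
$$
Since $\|\y^t-\y\|_{L^2}\le C|t|$, we have
$|L_1(\y^t)-L_1(\y)|\le C(I_t+|t|)$. Adding the inequalities for $t$ and
$-t$, we find $I_t^2+I_{-t}^2\le C|t|(I_t+I_{-t})+Ct^2$. Thus
$I_t\le C|t|$.

Choose the vector field equal to a unit vector $\mathbf a$ near a
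compact set $D'\subset D$. Using (\ref{pull}) and both signs of $t$, we
get, for small $t$,
$$
\int_{D'}\big(\rho(\x)+\rho(\x+t\mathbf a)\big)
\|\e(\y)(\x+t\mathbf a)-\e(\y)(\x)\|^2d\x\le Ct^2 .
$$
By (\ref{kkt}), $\eta=0$ where $\rho<1$. The integrand therefore
dominates $|\eta(\x+t\mathbf a)-\eta(\x)|^2$, which proves the first
assertion. In $U$, $\y$ solves the Lam\'e system and is smooth. Fatou's
lemma gives the second assertion.
\end{pf}

We next compute the energy near a free boundary with unit tangential
stress, by the Kolosov--Muskhelishvili representation \cite{Mu}. We
write $s=\xi+i\tau$ and $f^*(s)=\overline{f(\bar s)}$. A prime denotes
$d/ds$.

\begin{proposition}\label{pr:KM}
Let $z(s)$, $\varphi(s)$ be holomorphic in a strip around $\R$, with a
common real period. Assume that
$$
z'=Re^{i\vartheta},\qquad\varphi'=\Phi z',\qquad\Phi=1+i\omega,
$$
where $R,\vartheta,\omega$ are holomorphic, are real on $\R$, and the
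real zeros of $R$ are simple. Assume also that $z$ is injective, modulo
the period, for $0\le\tau\le\tau_0$, with $\tau_0$ small. Define
\begin{equation}\label{KM}
\psi=-\varphi^*-z^*\Phi,\qquad
F=\varphi+z\overline\Phi+\overline\psi,\qquad
u=\varphi-\frac p2F .
\end{equation}
As a function of $z$ on the image of $0<\tau<\tau_0$, $u$ has bounded
gradient and satisfies $\nabla\cdot\sigma(u)=0$. On $z(\R)$ it equals
$\varphi$, and its traction vanishes where $R\ne0$. Uniformly in $\xi$,
\begin{equation}\label{expansion}
Q(u)=1+2\tau\big[2p\,\vartheta'(\xi)-(q+p\,b)\,\omega'(\xi)\big]
+O(\tau^2),
\end{equation}
where $b=R(\xi)^2/(R(\xi)^2+\tau^2R'(\xi)^2)\in[0,1]$.
\end{proposition}

\begin{pf}
Let $T=\re\Phi$. Since $F_z=2T$ is real, locally $F=4\nabla\phi$ with
$\Delta\phi=T$. Thus $\e(u)=T\I-2pD^2\phi$ and
$\sigma(u)=\Delta\phi\,\I-D^2\phi$, which is divergence free. For real
$s$ we have $F=0$. Hence $\nabla\phi$ is constant along $z(\R)$ and the
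traction vanishes.

We have $u_z=qT+i\im\Phi$. From $\Phi+\Phi^*=2$ we also get
$u_{\bar z}=p\overline B$, where
$$
B=-\frac{\bar z\Phi'+\psi'}{2z'}
=e^{-2i\vartheta(s)}-\frac{(\bar z-z^*)\Phi'}{2z'} .
$$
Now
$\bar z-z^*=z^*(\bar s)-z^*(s)
=-2i\tau R(\xi)e^{-i\vartheta(\xi)}+O(\tau^3)$.
Moreover $R(s)=R(\xi)+i\tau R'(\xi)+O(\tau^2)$, and
$|R(\xi)+i\tau R'(\xi)|\ge c\tau$ because the zeros are simple. With all
functions on the right evaluated at $\xi$, it follows that
$$
B=e^{-2i\vartheta}\Big(1+2\tau\vartheta'
-\tau\omega'\frac{R}{R+i\tau R'}\Big)+O(\tau^2),\qquad
T=1-\tau\omega'+O(\tau^2).
$$
So $\nabla u$ is bounded. By (\ref{Q}), $Q=qT^2+p|B|^2$, which gives
(\ref{expansion}).
\end{pf}

No regularity of the Jordan curve is assumed in the following result.

\begin{theorem}\label{th:cusps}
Let $\rho$ be an optimal density, $G$ a Jordan domain and $V$ an open
set with $\overline G\subset V\subset\subset D$. Assume that $\rho=0$
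almost everywhere in $G$ and $\rho=1$ almost everywhere in
$U=V\setminus\overline G$. Then $\partial G$ has a periodic real
analytic parametrization, whose derivative has finitely many zeros in a
period, all simple. They correspond to cusps of $G$ pointing into the
material, and their number $k$ is at least three.
\end{theorem}

\begin{pf}
Write $u=\y^*$. By Proposition \ref{pr:reg}, $\e(u)\in L^r_{loc}(D)$ for
all finite $r$. By the inequalities of Korn and Morrey, $u$ is
continuous. The field $\rho\sigma(u)$ is divergence free, so it equals
$\Delta\phi\,\I-D^2\phi$ for an Airy function
$\phi\in W^{2,r}_{loc}(D)$. As $D^2\phi=0$ in $G$ and $\nabla\phi$ is
continuous, we may assume that $\nabla\phi=0$ on $\overline G$. In $U$,
$\phi$ is biharmonic. We put $M=D^2\phi$ and $T=\Delta\phi$.

\smallskip
\emph{1. The boundary value of $T$.}
Let $\x\in U$ be at a small distance $\delta$ from $\partial G$, and let
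$\x_0$ be a nearest boundary point. By Proposition \ref{pr:reg},
$$
\mathcal E=\Big(\int_{B(\x_0,2\delta)}
\big(|\nabla\eta|^2+\chi_U|\nabla M|^2\big)\Big)^{1/2}
$$
tends to zero with $\delta$, uniformly in $\x$. Interior estimates for
biharmonic functions bound the oscillation of $M$, and hence that of
$\eta$, in $B(\x,\delta/2)$ by $C\mathcal E$. By Fubini's theorem, there
are radii $r_1\in(\delta/2,3\delta/4)$ and
$r_2\in(5\delta/4,3\delta/2)$ such that, on each circle
$\partial B(\x_0,r_j)$, the function $\eta$ is absolutely continuous and
vanishes in $G$, and
$$
\int_{\partial B(\x_0,r_j)}(|\nabla\eta|+\chi_U|\nabla M|)\,ds
\le C\mathcal E .
$$
Both circles meet $B(\x,\delta/2)$. They also meet $G$, which is
connected and has $\x_0$ on its boundary. Hence
$\eta(\x)\le C\mathcal E$. Since $Q\ge1$ in $U$, we obtain
$Q(\x)\to1$.

Follow each circle from $B(\x,\delta/2)$ to its first point $\x_j$ on
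$\partial G$. Then $|\x_2-\x_1|\ge\delta/2$. The two points are joined
through $U$ by a path of length at most $C\delta$ on which
$|M-M(\x)|\le C\mathcal E$. Consequently,
$$
0=\nabla\phi(\x_2)-\nabla\phi(\x_1)
=M(\x)(\x_2-\x_1)+O(\delta\mathcal E).
$$
As $M(\x)$ is bounded, $\det M(\x)\to0$. By (\ref{Q}), $T^2\to1$
uniformly at $\partial G$.

Let $Z$ map $\{|\zeta|>1\}$ conformally onto
$\mathbb C\setminus\overline G$, with $Z(\infty)=\infty$. By
Carath\'eodory's theorem it extends to a homeomorphism of the closures.
Put $z(s)=Z(e^{-is})$ for $\tau\ge0$. A thin strip $0<\tau<\tau_0$ is
connected, so $T$ has a constant sign on its image. Changing the signs
of $u$ and $\h$ if necessary, we have $T\to1$.

\smallskip
\emph{2. Analyticity.}
In $U$, the field $\varphi=u+2p\nabla\phi$ has strain $T\I$. It is thus
holomorphic, and $\Phi=\varphi_z$ has real part $T$. For $F=4\nabla\phi$
we have $F_z=\Phi+\overline\Phi$. Hence
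$F=\varphi+z\overline\Phi+\overline\psi$ with $\psi$ holomorphic. All
these functions are single valued, and we regard them as periodic
functions of $s$.

By the Schwarz reflection principle, $\Phi$ extends across $\R$, and
$\Phi=1+i\omega$ with $\omega$ real on $\R$. The holomorphic function
$\Lambda=\varphi+z(2-\Phi)$ satisfies
$$
\Lambda+\overline\psi=F+2z(1-T)\longrightarrow0
\quad\hbox{uniformly as }\tau\to0 .
$$
Thus $\re(\Lambda+\psi)\to0$ and $\im(\Lambda-\psi)\to0$. By reflection
again, $\Lambda$ and $\psi$ extend across $\R$. Since
$\varphi'=\Phi z'$, the function $z$ solves the linear differential
equation
$$
2z'-\Phi'z=\Lambda' .
$$
So $z$ extends holomorphically across $\R$, and so does $\varphi$.

The derivative $z'$ has a finite number $k$ of real zeros in a period.
They are simple, because $z$ is injective for $\tau>0$. Suppose that
$s=0$ is such a zero. After a rigid change of coordinates,
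$z=cs^2+O(s^3)$ with $c>0$. Near the origin, $\partial G$ then consists
of two graphs $x_2=f_\pm(x_1)=O(x_1^{3/2})$, $x_1\ge0$, given by power
series in $\sqrt{x_1}$. They are distinct, since $\partial G$ is a
Jordan curve. We label them so that $f_+>f_-$. The leading term of the
difference shows that
\begin{equation}\label{slopes}
f_+'(x_1)>f_-'(x_1)\quad\hbox{for small }x_1>0 .
\end{equation}
The points $z(i\tau)=-c\tau^2+O(\tau^3)$ are exterior to $G$. Hence $G$
is locally the cusp between the two graphs.

\smallskip
\emph{3. The number of cusps.}
The quotient $(z^*)'/z'$ is holomorphic near $\R$ and has modulus one on
$\R$. Write it as $e^{-2i\vartheta}$. Then $R=z'e^{-i\vartheta}$ is real
on $\R$. Since $F=0$ on $\R$, $\psi$ is given by (\ref{KM}), and
Proposition \ref{pr:KM} applies. We have $Q\ge1$ in $U$. Letting
$\tau\to0$ in (\ref{expansion}) at the points where $R\ne0$, we obtain
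\begin{equation}\label{mono}
2p\,\vartheta'-\omega'\ge0\quad\hbox{on }\R .
\end{equation}
Along one period of a line $\tau=\mathrm{const}>0$, the argument of
$z'=-ie^{-is}Z'$ changes by $-2\pi$, because $Z'$ has no zero, even at
infinity. As $\tau\to0$, the change in the argument of $R$ tends to
$-k\pi$. So $\vartheta$ increases by $(k-2)\pi$ over a period. As
$\omega$ is periodic,
\begin{equation}\label{count}
\int_0^{2\pi}(2p\,\vartheta'-\omega')\,d\xi=(1+\nu)(k-2)\pi .
\end{equation}
This proves that $k\ge2$.

Suppose that $k=2$. By (\ref{mono}) and (\ref{count}),
$\omega-2p\vartheta$ is constant. On $\partial G$ we have $u=\varphi$,
so $du_2=dx_2+\omega\,dx_1$. Integrate from the tip of a cusp along its
two sides. By (\ref{slopes}), for small $x_1>0$,
\begin{align*}
&u_2(x_1,f_+(x_1))-u_2(x_1,f_-(x_1))-\big(f_+(x_1)-f_-(x_1)\big)\\
&\qquad=2p\int_0^{x_1}(\arctan f_+'-\arctan f_-')\,dr>0 .
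\end{align*}
But $\partial u_2/\partial x_2\le\|\e(u)\|\le1$ in $G$, by (\ref{kkt}).
This contradiction gives $k\ge3$.
\end{pf}

\begin{corollary}\label{co:lip}
Let $\Omega\subset D$ be a Lipschitz domain which is not simply
connected. Then $\J(\chi_\Omega)>\J^*$, and $\chi_\Omega$ is not a
weak-$*$ cluster point of the densities produced by the algorithm.
\end{corollary}

\begin{pf}
A bounded component $G$ of $\R^2\setminus\overline\Omega$ is a Lipschitz
Jordan domain surrounded by $\Omega$, and $\overline G\subset D$ because
$D$ is simply connected. It has no cusp, so $\chi_\Omega$ is not an
optimal density. We conclude by Theorem \ref{th:conv}.
\end{pf}

\begin{remark}
Suppose that the best Lipschitz domain exists and has a hole. By
Corollary \ref{co:lip} and Proposition \ref{pr:saddle}, $\inf J$ lies
below its cost by a positive amount that does not depend on $\epsilon$.
Letting $\epsilon\to0$ does not remove this gap.
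\end{remark}

\section{Examples of optimal shapes with cusps}

Fix $k\ge3$ and put $\beta=\pi/2-\pi/k$. We construct a displacement
with $Q>1$ in the material and $Q<1$ in the hole. The hole resembles a
regular polygon with a long thin arm on each side. In the arms, the
strain is close to that of a unit uniaxial tension. In most of the
polygon it is close to $-\nu\I$, and
\begin{equation}\label{half}
\|-\nu\I\|^2=\frac{2\nu^2}{1-\nu}<1\quad\hbox{for }0<\nu<\tfrac12 .
\end{equation}

The boundary will be described by its signed radius of curvature $R$ and
by the rotation $\omega=-2p\alpha$, as functions of the tangent angle
$s$. We call a pair $R,\alpha\in C^\infty(\R)$ \emph{admissible} if both
functions are odd and
\begin{gather*}
R(2\beta-s)=R(s),\qquad\alpha(2\beta-s)=-\alpha(s),\\
R\ge0\hbox{ on }[0,\beta],\qquad R'(0)>0,\qquad\alpha'(0)=1 .
\end{gather*}
For $0<s\le\beta$, define
\begin{gather*}
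Y(s)=\int_0^sR(\xi)\sin\xi\,d\xi,\qquad r_0=\frac{Y}{\cos s},\\
m(s)=\int_0^s(\sin\xi-\alpha(\xi)\cos\xi)R(\xi)\,d\xi
-\alpha(s)r_0(s)\sin s,\qquad
a=\frac{m}{r_0^2\cos s}.
\end{gather*}
The functions $R/s$, $r_0/s^3$ and $m/s^5$ are smooth on $[0,\beta]$,
since $\sin s-\alpha\cos s=O(s^3)$. They depend continuously, in $C^1$,
on the admissible pair in $C^6$. Moreover, $r_0/s^3$ and $(R+r_0)/s$ are
positive on $[0,\beta]$. Therefore all the expressions in (\ref{cond})
below extend continuously to $s=0$, and the inequalities are stable
under small admissible perturbations in $C^6$.

\begin{proposition}\label{pr:pair}
For every $\delta>0$, there is an admissible pair of trigonometric
polynomials such that $R>0$ on $(0,\beta]$ and, on $[0,\beta]$,
\begin{equation}\label{cond}
\begin{gathered}
1+\alpha'>0,\qquad\frac{(1+\alpha')\,r_0}{R+r_0}<1+\delta,\\
|a|(R+r_0)+|a'|\,r_0<\delta(1+\alpha').
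\end{gathered}
\end{equation}
\end{proposition}

\begin{pf}
Choose a smooth nondecreasing function $P$ on $[0,\beta]$ which equals
$\sin^2s-\frac23\sin^4s$ near $0$, satisfies $P<\sin^2s$ for $s>0$, and
equals a constant $P_1$ on $[\beta/2,\beta]$. Such a function is
obtained by cutting off the derivative of $\sin^2s-\frac23\sin^4s$
outside a short interval, and $P_1$ can be made arbitrarily small. Fix a
smooth function $\chi$ equal to $1$ on $[0,\beta/2]$ and to $0$ near
$\beta$. Define
$$
\frac{Y'}Y=\frac{P'}{1-P/\sin^2s},\quad Y(\beta)=1,\qquad
R=\frac{Y'}{\sin s},\qquad\alpha=\chi P\cot s .
$$
Near $0$, we find $Y=C\sin^3s\;e^{-2\sin^2s}$ with $C>0$, and
$\alpha=\sin s\cos s\,(1-\frac23\sin^2s)$. Near $\beta$, both $R$ and
$\alpha$ vanish. So they extend by symmetry to an admissible pair, for
which $Y$ has the meaning given above.

On $(0,\beta/2]$, direct differentiation gives
$$
m'=\Big(1-\frac P{\sin^2s}\Big)Y'-P'Y=0,\qquad
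1+\alpha'=\Big(1-\frac P{\sin^2s}\Big)\frac{R+r_0}{r_0}.
$$
Thus $a=0$ there. Since $1+\alpha'(0)=2$, (\ref{cond}) holds on
$[0,\beta/2]$. On $[\beta/2,\beta]$ we have
$$
R=0,\quad r_0=1/\cos s,\quad\alpha=P_1\chi\cot s,\quad
a=P_1(1-\chi)\cos s,
$$
and (\ref{cond}) holds if $P_1$ is small.

Now add to $R$ a small positive multiple of $\sin(\pi s/(2\beta))$, so
that $R/s>0$ on $[0,\beta]$. Then replace $R$ and $\alpha$ by Fourier
partial sums of high order, and divide the second sum by its derivative
at $0$. The symmetries and the strict inequalities are preserved.
\end{pf}

\begin{theorem}\label{th:ex}
Let $0<\nu<1/2$, that is $\lambda^S<2\mu^S$, and let $k\ge3$. There are
a simply connected domain $D$ with analytic boundary, an analytic
balanced traction $\h$ on $\Gamma_N=\partial D$ and a Jordan domain
$G\subset\subset D$ with the following properties.

$i)$ The curve $\partial G$ is analytic except at exactly $k$ cusps, of
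the type $x_2\sim\pm c\,x_1^{3/2}$.

$ii)$ For $\Omega=D\setminus\overline G$, there is $c>0$ such that every
density $\rho$ satisfies
\begin{equation}\label{growth}
\J(\rho)\ge\J(\chi_\Omega)+c\,\|\rho-\chi_\Omega\|_{L^1(D)}^2 .
\end{equation}
In particular, $\Omega$ is the only optimal shape, up to null sets.

$iii)$ For every $\epsilon>0$ and $g_0\in L^\infty(D)$, the algorithm
gives $|\{g_n\ge0\}\,\triangle\,\Omega|\le C\sqrt{E_n}\to0$.
\end{theorem}

\begin{pf}
Take $R,\alpha$ from Proposition \ref{pr:pair}. The number $\delta$ will
be fixed below, depending only on $\nu$.

\smallskip
\emph{1. The hole.}
Set $z(s)=\int_0^sR(\xi)e^{i\xi}d\xi$, $t=e^{is}$ and $n=-ie^{is}$. The
arc $z([0,\beta])$ is a convex graph issuing from the origin, and
$\im z=Y$. The segments
$$
z(s)+r\,n(s),\qquad0\le r\le r_0(s),\quad0<s\le\beta,
$$
are outer normals to this convex arc, so they are disjoint. They end on
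the real axis. Together with the origin they fill a curvilinear triangle
$\Delta$ with vertices $0$, $z(\beta)$ and
$z_c=z(\beta)+r_0(\beta)n(\beta)$. Its two straight sides meet at $z_c$
at the angle $\pi/k$, and $\Delta$ lies in the sector they span.

Reflections in these two sides generate a dihedral group. The $2k$
images of $\Delta$ tile the closure of a Jordan domain $G$. By the
symmetries of $R$, the points $z(-s)$ and $z(2\beta-s)$ are the
reflections of $z(s)$ in the two sides. Hence $z$ has period $2k\beta$
and parametrizes $\partial G$. Its singular points are the $k$ images of
the origin, where
\begin{equation}\label{tip}
z(s)=R'(0)\Big(\frac{s^2}2+\frac{is^3}3\Big)+O(s^4).
\end{equation}
This gives $i)$.

\smallskip
\emph{2. The displacement in the hole.}
At the point $\x=z(s)+rn(s)$ of $\Delta$, define
$$
v=C_0+\int_0^s(1-i\alpha)z'\,d\xi-\alpha r\,t+a\,r^2n,\qquad
u=-\nu(\x-z_c)+2p\,v .
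$$
On the real axis, $\im v=m-ar_0^2\cos s=0$. Since $\alpha(\beta)=0$ and
$\cos\beta\ne0$, we can choose the real constant $C_0$ so that $v$ is
parallel to $n(\beta)$ on the side $s=\beta$. Then $u$ is tangent to
both straight sides, and it extends by reflection to a continuous field
on $\overline G$. By the symmetries of $\alpha$, the periodic function
$\varphi(s)=u(z(s))$ satisfies
\begin{equation}\label{phi}
\varphi'=(1-2ip\,\alpha)z'\quad\hbox{on }\R .
\end{equation}

In $\Delta$, the derivatives in the directions $t$ and $n$ are
$(R+r)^{-1}\partial_s$ and $\partial_r$. Using $t'=-n$ and $n'=t$, we
obtain
$$
\nabla v=\Theta\,t\otimes t+\alpha(n\otimes t-t\otimes n)+\mathcal R,
$$
where
$$
\Theta=1-\frac{(1+\alpha')r}{R+r},\qquad
\mathcal R=2ar\,n\otimes n+\frac{r^2}{R+r}(a\,t+a'n)\otimes t .
$$
For $r>0$, (\ref{cond}) gives $-\delta<\Theta<1$ and
$|\mathcal R|\le3\delta(1-\Theta)$. In particular, $\nabla u$ is
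bounded.

The function $\Theta\mapsto\|-\nu\I+2p\Theta\,t\otimes t\|$ is convex
and does not depend on $t$. It equals $1$ at $\Theta=1$ and, by
(\ref{half}), is less than $1$ at $\Theta=0$. So it is at most
$1-c_1(1-\Theta)$ on $[-\delta_1,1]$, where $c_1,\delta_1>0$ depend only
on $\nu$. We fix $\delta\le\delta_1$ so small that $\mathcal R$
contributes at most $c_1(1-\Theta)/2$ to $\|\e(u)\|$. Then
\begin{equation}\label{inside}
\|\e(u)\|\le1-\frac{c_1}2(1-\Theta)\le1-c\,r\quad\hbox{in }\Delta .
\end{equation}

\smallskip
\emph{3. The material.}
The functions $z$ and $\varphi$ are entire. We claim that $z$ is
injective, modulo its period, for $0\le\tau\le\tau_0$, if $\tau_0$ is
small. It is injective on the real circle. By compactness, it suffices
to prove local injectivity in the closed upper half plane, and by
symmetry only $s=0$ needs attention.

Let $s_1\ne s_2$ be small, with $\im s_j\ge0$, $|s_2|\le|s_1|$ and
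$z(s_1)=z(s_2)$. Taking the divided difference in (\ref{tip}), we find
$$
s_1+s_2=-\tfrac{2i}3s_1^2+O(|s_1|^3).
$$
Hence $\im s_1=O(|s_1|^2)$, and then
$\im(s_1+s_2)=-\frac23|s_1|^2+O(|s_1|^3)<0$. This contradiction proves
the claim.

Since $iz'=-Rn$, the image $\Omega$ of the strip $0<\tau<\tau_0$ lies
outside $G$. It is an annular domain whose outer boundary is the regular
analytic curve $z(\R+i\tau_0)$. Let $D=\Omega\cup\overline G$ be the
interior of this curve.

By (\ref{phi}), Proposition \ref{pr:KM} applies with $\vartheta(s)=s$
and $\omega=-2p\alpha$. It defines $u$ in $\Omega$, with the same values
on $\partial G$ as in part 2, and
$$
Q(u)=1+4p\,\tau\big[1+(q+pb)\alpha'(\xi)\big]+O(\tau^2).
$$
We have $0<q+pb\le1$ and $\min\alpha'>-1$. After decreasing $\tau_0$,
\begin{equation}\label{outside}
Q(u)\ge1+c\,\tau\quad\hbox{in }\Omega .
\end{equation}

\smallskip
\emph{4. Optimality.}
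The field $u$ is continuous in $D$. Off finitely many arcs of finite
length, it is smooth with bounded gradient. Thus $u\in H^1(D)^2$. Let
$\h$ be its traction on $\partial D$, which is analytic. In $\Omega$ the
stress is bounded and divergence free, with zero traction on
$\partial G$. Removing small discs around the cusps and integrating by
parts, we get
$$
\int_\Omega\sigma(u):\e(\vv)\,d\x=\int_{\partial D}\h\cdot\vv\,ds
$$
for smooth $\vv$, and by density for all $\vv\in H^1(D)^2$. So $\h$ is
balanced and $\J(\chi_\Omega)=L(\chi_\Omega,u)$. By (\ref{inside}) and
(\ref{outside}), every density satisfies
$$
\J(\rho)-\J(\chi_\Omega)\ge L(\rho,u)-L(\chi_\Omega,u)
=\int_D|\rho-\chi_\Omega|\,|Q(u)-1|\,d\x .
$$
The same two inequalities give $|\{|Q(u)-1|<\gamma\}|\le C\gamma$ for
all $\gamma>0$. Therefore
$$
\|\rho-\chi_\Omega\|_{L^1(D)}\le
C\gamma+\frac{\J(\rho)-\J(\chi_\Omega)}\gamma .
$$
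Minimizing in $\gamma$ proves (\ref{growth}). Finally,
$|\rho_n-\chi_\Omega|\ge1/2$ on $\{g_n\ge0\}\triangle\Omega$. Assertion
$iii)$ follows from (\ref{growth}) and Theorem \ref{th:conv}.
\end{pf}

\begin{remark}
In these examples the stress is bounded, although the hole has Lebesgue
density zero at its tips. Filling the tips gives Lipschitz domains with
no larger compliance and with area tending to $|\Omega|$. The infimum
over Lipschitz domains is thus $\J(\chi_\Omega)$, and by (\ref{growth})
it is not attained. Started from $g_0=1$, that is, from the unperforated
region, the algorithm recovers the optimal hole in measure.
\end{remark}

\begin{remark}
The condition $\nu<1/2$ holds for the two materials used in \cite{MT},
and for every compressible isotropic material in plane stress. We do not
know whether the examples exist for $\nu\ge1/2$, or with a clamped part
of the boundary. Theorem \ref{th:cusps} has neither restriction, but it
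does not cover voids bordered by intermediate densities.
\end{remark}

\end{document}
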